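# Partition polytopes over $d$-dimensional points: the accuracy of the 1-dimensional description

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single-shape partition polytope of $n$ numbers is described by one inequality for each union of parts. For $n$ points of $R^d$, imposing these inequalities along every direction gives a possibly larger polytope. We determine how much the partition polytope must be dilated to contain it. For fixed $d$ and at most $p$ parts, the worst-case factor has the exact order $\min\{p,\log n/\log\log n\}$ when $d=2$, and $\min\{p,n^{(d-2)/(2d-2)}\}$ when $d\ge3$. For centrally symmetric points the factor is $O(d^2)$, regardless of $n$ and of the shape; if also $n\ge d^4$, its worst-case value is $\min\{d,\sqrt{d\log n}\}$ up to a factor $O(\log\log n)$. As an application we obtain a Cramér–Wold theorem for the convex order, with a loss of $O(d^2)$, when the dominating distribution is symmetric. Without symmetry no finite loss suffices, even in the plane.

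**Key words.** partitions – polytopes – multivariate majorization – convex order

## 1. Introduction

In many partitioning problems each element carries a vector of attributes, and a partition is judged by the attribute totals of its parts. Suppose that $N=\{1,\dots,n\}$ is split into parts $\pi_1,\dots,\pi_p$ of prescribed sizes $n_1,\dots,n_p$, and that element $i$ carries $\theta^i\in R^d$. Write $\theta_S=\sum_{i\in S}\theta^i$. The *single-shape partition polytope* $P$ is the convex hull of the resulting lists $(\theta_{\pi_1},\dots,\theta_{\pi_p})$.

For $d=1$, Gao, Hwang, Li and Rothblum [6] proved that $P$ is determined by the obvious bounds on the totals of unions of parts. For larger $d$, the vertices of $P$ are studied in [2,8], but no comparable system of inequalities is available. The 1-dimensional result can still be applied along every direction. This gives the valid inequalities

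$$\sum_{j\in I}\langle u,x_j\rangle\ \ge\ \min_\pi\sum_{j\in I}\langle u,\theta_{\pi_j}\rangle\qquad\text{for } u\in R^d \text{ and } I\subseteq\{1,\dots,p\}. \tag{1}$$

Let $C$ be their solution set. The *gap* is the least factor by which $P$ must be dilated about its center to contain $C$. It measures how much of a multi-attribute problem is missed by all of its single-attribute projections together. The purpose of this paper is to determine it.

Our first result (Theorem 1) gives the order of the worst gap in every fixed dimension. When $p$ is unrestricted, the value $1$ on the line becomes $\log n/\log\log n$ in the plane, $n^{1/4}$ in $R^3$, and $n^{(d-2)/(2d-2)}$ in $R^d$ for $d\ge3$.

The question of whether $C=P$ has a long history under other names. When all parts are singletons, it is the question in Marshall and Olkin [12, Chapter 15] of whether directional majorization implies multivariate majorization. For probability distributions, it compares the lift zonoid order [11] with the convex order, and it is closely related to Blackwell's comparison of experiments through two-decision problems [3]. The answer is negative; see [5,14], and see Guéant [7] for radially symmetric counterexamples. These results leave open whether the implication holds after a bounded dilation. Theorem 1 shows that in general it does not.

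Our second result (Theorem 2) shows that it does when the attributes are centrally symmetric. The gap is then $O(d^2)$ for every $n$ and every shape. For $n\ge d^4$ we determine the worst symmetric gap up to a factor $O(\log\log n)$.

A third result (Theorem 3) concerns an arbitrary symmetric integrable random vector $Y$. If each 1-dimensional projection of $X$ is dominated in the convex order by that of $Y$, then $X$ is dominated by $O(d^2)\,Y$. The earlier comparisons of this kind that we know of use a specific dominating vector. Van Handel [16] obtains a dimension-free factor for subgaussian vectors against a Gaussian vector. Khribch and Chérief-Abdellatif [9] compare vectors satisfying Bernstein moment bounds with a Laplace vector, with a factor between the orders $d^{1/4}$ and $d$.

Notation and tools are collected in Sect. 2. The results on partition polytopes are stated in Sect. 3 and are applied to majorization and to the convex order in Sect. 4. Their proofs appear in Sect. 5.

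## 2. Preliminaries: partitions and polytopes

A *shape* is a list $(n_1,\dots,n_p)$ of positive integers with sum $n$. The *attributes* $\theta^1,\dots,\theta^n\in R^d$ need not be distinct. A common translation of the attributes translates $P$ and $C$ together, so we assume throughout that

$$\sum_{i=1}^n\theta^i=0. \tag{2}$$

The average of $(\theta_{\pi_1},\dots,\theta_{\pi_p})$ over all partitions of the given shape is then $0$, and the gap is the least $\lambda\ge1$ with $C\subseteq\lambda P$. The attributes are *symmetric* if some permutation $i\mapsto\bar\imath$ of $N$ has $\theta^{\bar\imath}=-\theta^i$ for all $i$.

For $x=(x_1,\dots,x_p)\in(R^d)^p$ and $I\subseteq\{1,\dots,p\}$, put
$$n_I=\sum_{j\in I}n_j,\qquad x_I=\sum_{j\in I}x_j,\qquad z_j=x_j/n_j.$$
We write $a_+=\max\{a,0\}$, and $|\cdot|$ for the Euclidean norm. Logarithms are natural unless a base is shown. The letters $K$ and $K_d$ denote positive constants, respectively absolute and depending only on $d$, whose values may change between occurrences.

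**Proposition 1.** *The following are equivalent:*

(a) $x\in C$;

(b) *for each $I$ there are $c_i\in[0,1]$ with $\sum_ic_i=n_I$ and $x_I=\sum_ic_i\theta^i$;*

(c) *for all $u\in R^d$ and $\tau\in R$,*
$$\sum_jn_j(\langle u,z_j\rangle-\tau)_+\le\sum_i(\langle u,\theta^i\rangle-\tau)_+. \tag{3}$$

*Proof.* Both (a) and (b) say that $x_I\in\operatorname{conv}\{\theta_S:|S|=n_I\}$ for each $I$. Given (b), take $I=\{j:\langle u,z_j\rangle>\tau\}$. The left side of (3) then equals $\sum_ic_i(\langle u,\theta^i\rangle-\tau)$, which gives (c). Given (c) and a nonempty $I$, let $\tau$ be the $n_I$-th largest of the numbers $\langle u,\theta^i\rangle$. Then
$$\langle u,x_I\rangle\le\tau n_I+\sum_i(\langle u,\theta^i\rangle-\tau)_+=\max_{|S|=n_I}\langle u,\theta_S\rangle.\qquad\square$$

By (b), $C$ is a polytope, its points satisfy $\sum_jx_j=0$, and it does not change when $R^d$ is replaced by the span of the attributes. Adding (3) for $u$ and for $-u$ shows that for $x\in C$ and $\tau\ge0$,

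$$\sum_jn_j(|\langle u,z_j\rangle|-\tau)_+\le\sum_i(|\langle u,\theta^i\rangle|-\tau)_+. \tag{4}$$

We will use the following known facts.

**Proposition 2.**

(a) (Bronshtein and Ivanov [4]) *For $k\ge2$ and $0<\delta\le1$, each nonempty compact convex subset of $[-1,1]^k$ is within Hausdorff distance $\delta$ of a polytope with at most $K_k\delta^{-(k-1)/2}$ vertices.*

(b) (Auerbach's lemma) *A finite-dimensional normed space has a basis of unit vectors in which every coordinate of every vector $u$ is at most $\|u\|$ in absolute value.*

(c) (Kiefer and Wolfowitz [10]) *Each finite spanning set $Y\subset R^d$ carries a probability vector $\mu$ such that $\max_{y\in Y}\langle g,y\rangle^2\le d\sum_{y\in Y}\mu_y\langle g,y\rangle^2$ for all $g\in R^d$.*

(d) (Alon, Babai and Itai [1]) *For each $q$ there is a list $h_1,\dots,h_M\in\{-1,1\}^q$, with $M\le8q^2$, such that any four or fewer coordinates of a random member are independent and uniform.*

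(e) *If $\xi_1,\dots,\xi_n$ are centered Gaussian variables of variance at most $\sigma^2$, then $E\max_i|\xi_i|\le\sigma\sqrt{2\log(2n)}$.*

## 3. Statement of main results

Let $\Gamma_d(n,p)$ be the supremum of the gap over all lists of $n$ attributes in $R^d$ and all shapes with at most $p$ parts. Theorem 1 of [6] says that $\Gamma_1(n,p)=1$. Define

$$\varphi_2(n)=\frac{\log n}{\log\log n},\qquad\varphi_d(n)=n^{(d-2)/(2d-2)}\quad\text{for }d\ge3.$$

**Theorem 1 (The Gap in Fixed Dimension).** *For each $d\ge2$ there is a constant $K_d$ such that, for all $n\ge3$ and $p\ge2$,*
$$K_d^{-1}\min\{p,\varphi_d(n)\}\ \le\ \Gamma_d(n,p)\ \le\ K_d\min\{p,\varphi_d(n)\}.$$

The next example shows why the gap is unbounded in the plane.

*Example 1.* Let $q\ge2$ and $n\ge(2q)^{q+1}$. Put $n_j=(2q)^{q-j}$ for $j=1,\dots,q$, and let one more part hold the remaining elements. The attributes include one copy of $e=(0,1)$ and, for each $j\le q$, $n_j$ copies of $(2^{-j},-1)/n_j$. The other attributes are all equal and are determined by (2).

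Each vector $(2^{-j},0)$ can be assembled with the help of $e$. A sum of several such vectors is less than twice its largest term, so each inequality in (1) calls on $e$ only once. A partition, however, must share $e$ among $q$ parts. We verify in Sect. 5 that the gap is at least $q/8$. $\square$

Symmetry removes this obstruction. Let $\Gamma^{\rm sym}_d(n)$ be the supremum of the gap over all symmetric lists of $n$ attributes in $R^d$ and all shapes.

**Theorem 2 (Symmetric Attributes).** *There is an absolute constant $K$ such that, for all $d\ge1$ and $n\ge3$,*
$$\Gamma_d^{\rm sym}(n)\le K\min\Big\{d^2,\ d\log\log n,\ \sqrt{d\log n\,\log\log n}\Big\}.$$
*If also $n\ge d^4$, then*
$$\Gamma_d^{\rm sym}(n)\ge K^{-1}\min\Big\{d,\ \sqrt{d\log n/\log\log n}\Big\}.$$

The ratio of these bounds is $O(\log\log n)$. The supremum of $\Gamma^{\rm sym}_d(n)$ over all $n$ lies between the orders $d$ and $d^2$; we have not determined its exact order.

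## 4. Applications to majorization and to the convex order

Let $X$ and $Y$ be $n\times d$ matrices with zero column sums. Take the rows of $Y$ as attributes, with shape $(1,\dots,1)$. Then $X\in C$ means that $Xu$ is majorized by $Yu$ for every $u$. By Birkhoff's theorem, $X\in P$ means that $X=DY$ for a doubly stochastic matrix $D$.

**Corollary 1 (Directional and Multivariate Majorization).** *Let $d\ge2$ and $n\ge3$, and let $X,Y$ be as above. If $Xu$ is majorized by $Yu$ for every $u\in R^d$, then $X=\lambda DY$ with $D$ doubly stochastic and $\lambda=K_d\varphi_d(n)$. For each fixed $d$, this order of $\lambda$ is best possible.*

For integrable random vectors, write $X\preceq Y$ if $Ef(X)\le Ef(Y)$ for every real-valued convex function $f$. The Cramér–Wold theorem says that 1-dimensional projections determine a distribution. The corresponding hypothesis for the convex order is

$$\langle u,X\rangle\preceq\langle u,Y\rangle\qquad\text{for every }u\in R^d. \tag{5}$$

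**Theorem 3 (The Convex Order from Projections).**

(a) *There is an absolute constant $K$ with the following property. If $X,Y$ are integrable random vectors in $R^d$ satisfying (5), and $Y$ has the same distribution as $-Y$, then $X\preceq Kd^2\,Y$.*

(b) *The factor in (a) cannot be replaced by a positive number smaller than $d/15$.*

(c) *For each $d\ge2$ and $\lambda\ge1$ there are finitely supported $X,Y$ with mean zero that satisfy (5) but not $X\preceq\lambda Y$.*

If $X$ and $Y$ describe returns on $d$ assets, (5) says that no portfolio is riskier under $X$ than under $Y$. By Strassen's theorem [15], the conclusion of (a) provides a coupling with $X=Kd^2E[Y\mid X]$.

Part (a) also gives information without symmetry. If $Y$ has mean zero and $Y'$ is an independent copy, then $Y\preceq Y-Y'$. Hence (5) implies $X\preceq Kd^2(Y-Y')$.

## 5. Proofs

We begin with the device used in all of the lower bounds.

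**Lemma 1.** *Consider a shape with $q+1$ parts and $n_1+\dots+n_q\le n/2$, and let $x_1,\dots,x_q\in R^d$. Suppose that each nonempty $I\subseteq\{1,\dots,q\}$ admits a representation*
$$x_I=\sum_ic_i\theta^i\quad\text{with}\quad0\le c_i\le\tfrac12,\quad\sum_ic_i\le n_I. \tag{6}$$
*Then $x=(x_1,\dots,x_q,-\sum_{j\le q}x_j)\in C$. Further, suppose that $m>0$ and that $\sum_{j\le q}\langle u_j,\theta_{\pi_j}\rangle\le m$ for every partition. If $\lambda>0$ and $x\in\lambda P$, then $\lambda\ge\sum_{j\le q}\langle u_j,x_j\rangle/m$.*

*Proof.* Add $(n_I-\sum_ic_i)/n\in[0,\frac12]$ to every $c_i$. By (2), this gives the representation in Proposition 1(b). Replacing each new coefficient $c_i$ by $1-c_i$ gives the representation for the complement of $I$ in $\{1,\dots,q+1\}$. The last assertion is immediate. $\square$

For the upper bounds we use duality. Call vectors $u_j\in R^d$ and numbers $\alpha_j,\beta_i$ a *dual system* if

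$$\alpha_j,\beta_i\ge0,\qquad\langle u_j,\theta^i\rangle\le\alpha_j+\beta_i\ \text{ for all }i,j,\qquad\sum_jn_j\alpha_j+\sum_i\beta_i\le1. \tag{7}$$

**Lemma 2.** *Let $\lambda\ge1$. If $\sum_j\langle u_j,x_j\rangle\le\lambda$ for every $x\in C$ and every dual system, then the gap is at most $\lambda$. Each individual term satisfies $\langle u_j,x_j\rangle\le1$; in particular, the gap is at most $p$.*

*Proof.* Given any $u_1,\dots,u_p$, let $m=\max_\pi\sum_j\langle u_j,\theta_{\pi_j}\rangle\ge0$. Integrality and duality for the transportation problem give real $\alpha_j,\beta_i$ with

$$\langle u_j,\theta^i\rangle\le\alpha_j+\beta_i,\qquad\sum_jn_j\alpha_j+\sum_i\beta_i=m. \tag{8}$$

Let $\alpha_k$ be the smallest $\alpha_j$. Replace $u_j$, $\alpha_j$ and $\beta_i$ by
$$u_j-u_k,\qquad\alpha_j-\alpha_k,\qquad\beta_i+\alpha_k-\langle u_k,\theta^i\rangle.$$
This preserves (8), makes the $\alpha_j$ and $\beta_i$ nonnegative, and does not change $\sum_j\langle u_j,x_j\rangle$ for $x\in C$. Dividing by any $m'>m$ yields a dual system. Hence $\sum_j\langle u_j,x_j\rangle\le\lambda m$, and so $C\subseteq\lambda P$.

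Finally, Proposition 1(b) with $I=\{j\}$ and (7) give $\langle u_j,x_j\rangle\le n_j\alpha_j+\sum_i\beta_i\le1$. $\square$

We will group the parts by the size of $\alpha_j$ and test each group along a few directions. For a finite $V\subset R^d$, write $\widehat V=2\operatorname{conv}(V\cup\{0\})$.

**Lemma 3.** *Let $x\in C$ and $\tau\ge0$. If $u_j-w_j\in\widehat V$ for every $j$ in a set $J$, then*
$$\sum_{j\in J}\langle u_j,x_j\rangle\le2\tau n_J+2\sum_{v\in V}\sum_i(\langle v,\theta^i\rangle-\tau)_++\sum_{j\in J}\langle w_j,x_j\rangle.$$

*Proof.* We have $\langle u_j-w_j,z_j\rangle\le2\tau+2\sum_{v\in V}(\langle v,z_j\rangle-\tau)_+$. Multiply by $n_j$, sum over $J$, and apply (3). $\square$

The next two lemmas supply the directions.

**Lemma 4.** *Let $d\ge3$ and $\rho,\eta>0$, and let $U\subset[-\rho,\rho]^d$ be finite. There is $V\subseteq U$ with $|V|\le K_d(\rho/\eta)^{(d-2)/2}$ and $U\subseteq\widehat V+[-\eta,\eta]^d$.*

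*Proof.* Points with $\|u\|_\infty\le\eta$ need no attention. Classify each other point by the number $r\in\{\rho,\rho/2,\rho/4,\dots\}$ with $r/2<\|u\|_\infty\le r$, and by one facet of $[-1,1]^d$ that contains $u/\|u\|_\infty$. Only values $r>\eta$ occur.

Fix a class. Apply Proposition 2(a), with $k=d-1$ and $\delta=\eta/(2r)$, to the convex hull of its normalized points. Move each vertex of the approximating polytope to a nearest point of that hull, and express this point through at most $d$ normalized points by Carathéodory's theorem. We obtain at most $K_d(r/\eta)^{(d-2)/2}$ members $v$ of the class such that each $u/\|u\|_\infty$ is within $\eta/r$ of a convex combination of the $v/\|v\|_\infty$.

Multiply by $\|u\|_\infty$. The error becomes at most $\eta$, and the coefficients of the $v$'s sum to at most 2. Let $V$ be the union of the chosen sets. As $d\ge3$, summing over $r$ gives a convergent geometric series. $\square$

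**Lemma 5.** *Each finite nonempty $U\subset R^2$ has a subset $V$ with $U\subseteq\widehat V$ and*
$$\sum_{v\in V}\langle v,y\rangle_+\le32\max_{u\in U}\langle u,y\rangle_+\qquad\text{for all }y\in R^2.$$

*Proof.* It suffices to obtain the constant 8 when $U$ lies in a closed quadrant and $U\ne\{0\}$. List the nonzero vertices of $\operatorname{conv}(U\cup\{0\})$ in angular order as $w_1,\dots,w_k$. For $a\le l\le b$ with $a<b$, there is a unique representation
$$w_l=cw_a+c'w_b,\qquad c,c'\ge0.$$
Since $w_l$ is a vertex, $c+c'\ge1$. Call the pair $(a,b)$ *short* if $c+c'\le2$ for all such $l$. Consecutive indices form a short pair.

Start with $i_1=1$, and let $i_{r+1}$ be the largest $b$ for which $(i_r,b)$ is short, until $k$ is reached. Let $V$ consist of the vectors $w_{i_r}$. Then $U\subseteq\widehat V$, and no pair $(i_r,i_{r+2})$ is short.

Fix $y$, put $f_l=\langle w_l,y\rangle$, and let $f_m$ be the largest of these numbers. We may assume $f_m>0$. If $f_a>0$ and $l$ lies between $a$ and $m$, then the inequality $c+c'\ge1$ for the pair $w_a,w_m$ gives $f_l\ge f_a$.

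Now let $a=i_r$ and $b=i_{r+2}\le m$, and suppose $f_a>0$. For $a\le l\le b$ we have $f_a\le f_l\le f_b$, and therefore $(c+c')f_a\le f_l\le f_b$. Some such $l$ has $c+c'>2$, so $f_a<f_b/2$. The same argument applies on the other side of $m$. Thus the numbers $(f_{i_r})_+$ at least halve at every second step away from $m$, and their sum on each side is at most $4f_m$. $\square$

*Proof of Theorem 1.* We first prove the upper bounds. By Lemma 2, it remains to bound the gap by $K_d\varphi_d(n)$. We may assume that the attributes span $R^d$, because the gap is 1 in dimension at most one and $\varphi_{d'}=O(\varphi_d)$ for $2\le d'\le d$. Fix $x\in C$ and a dual system.

*Upper bound for $d=2$.* Let $s$ be the least integer with $s^s\ge n$, so that $s=O(\varphi_2(n))$. Put $a_t=s^t/n$ for $t=0,\dots,s$. Place $j$ in the group $J_t$ with the least $t$ such that $\alpha_j\le a_t$. Then $a_t\le s\alpha_j+1/n$, and so $\sum_ta_tn_{J_t}\le s+1$.

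For each nonempty group, Lemma 5 applied to $\{u_j:j\in J_t\}$ gives a set $V_t$. By (7),
$$\sum_{v\in V_t}(\langle v,\theta^i\rangle-32a_t)_+\le\Big(\sum_{v\in V_t}\langle v,\theta^i\rangle_+-32a_t\Big)_+\le32\beta_i.$$
Apply Lemma 3 with $\tau=32a_t$ and $w_j=0$, and sum over $t$. This gives $\sum_j\langle u_j,x_j\rangle\le128(s+1)$.

*Upper bound for $d\ge3$.* Apply Proposition 2(b) to the norm $u\mapsto\sum_i|\langle u,\theta^i\rangle|$. After a linear change of coordinates,
$$\|u\|_\infty\le\sum_i|\langle u,\theta^i\rangle|\ \text{ for all }u,\qquad\sum_i|\theta^i_k|=1\ \text{ for }k=1,\dots,d.$$
By (4) with $\tau=0$, we then have $\sum_j\|x_j\|_1\le d$.

Let $\lambda=\varphi_d(n)$. At most $\lambda$ parts have $\alpha_j>1/\lambda$, and by Lemma 2 they contribute at most $\lambda$. Put $a_t=2^{-t}/\lambda$ for $t=0,\dots,T$, where $T$ is the last index with $a_T\ge1/n$. Place each remaining $j$ in the group $J_t$ with the largest $t\le T$ such that $\alpha_j\le a_t$. Then $a_t\le2\alpha_j+2/n$, and so $\sum_ta_tn_{J_t}\le4$.

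For $j\in J_t$, (2) and (7) give
$$\|u_j\|_\infty\le2\sum_i\langle u_j,\theta^i\rangle_+\le2(na_t+1)\le4na_t.$$
Apply Lemma 4 to $\{u_j:j\in J_t\}$ with $\rho=4na_t$ and $\eta=\lambda$. As $(n/\lambda^2)^{(d-2)/2}=\lambda$, the resulting sets satisfy
$$\sum_t|V_t|\le K_d\sum_t\big(2^{-t}n/\lambda^2\big)^{(d-2)/2}\le K_d\lambda.$$
Each $v\in V_t$ has $\sum_i(\langle v,\theta^i\rangle-a_t)_+\le\sum_i\beta_i\le1$. Lemma 3, with $\tau=a_t$ and $\|w_j\|_\infty\le\lambda$, now gives
$$\sum_j\langle u_j,x_j\rangle\le\lambda+8+2\sum_t|V_t|+d\lambda\le K_d\lambda.$$

*Lower bound for $d=2$.* Take the data of Example 1, with
$$x_j=\tfrac14(2^{-j},0),\qquad u_j=(2^j,1)\qquad(j=1,\dots,q).$$
If $j=\min I$, then $x_I=c\,(2^{-j},0)$ with $0<c\le\frac12$. Giving coefficient $c$ to $e$ and to the $n_j$ copies of $(2^{-j},-1)/n_j$ verifies (6).

We claim that every attribute other than $e$ has $\langle u_j,\theta^i\rangle\le1/(qn_j)$. For $(2^{-k},-1)/n_k$ the value is $(2^{j-k}-1)/n_k$. This is nonpositive when $k\ge j$, and at most $q^{-(j-k)}/n_j$ when $k<j$. The equal attributes that enforce (2) number at least $n/2$, so their value is at most $2q/n\le1/(qn_1)$. This proves the claim.

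As $\langle u_j,e\rangle=1$, Lemma 1 applies with $m=2$. Since $\sum_j\langle u_j,x_j\rangle=q/4$, the gap is at least $q/8$. Choose the largest $q\le p-1$ with $(2q)^{q+1}\le n$.

*Lower bound for $d\ge3$.* Let $k\ge1$, $q=k^{d-2}$ and $n\ge2d\,3^dk^{2d-2}$. Identify $R^d$ with $R\times R^{d-2}\times R$. The attributes include $e=(0,0,1)$ and
$$g(w)=(1,w,-|w|^2)\qquad\text{for }w\in\{0,\dots,3k-1\}^{d-2}.$$
The others, at least $n/2$ in number, are equal and enforce (2). Use one singleton part for each of the $q$ grid points whose coordinates are all congruent to 1 modulo 3, and one part for the remaining elements. For each of these $q$ points put
$$x_w=\tfrac12(g(w)+e),\qquad u_w=(-|w|^2,2w,1).$$

To verify (6), split $I$ into pairs, with at most one point left over. Name the points of a pair $w,w'$ so that $w_l-w'_l\ge3$ for some $l$. With $e_l$ the $l$-th unit vector of $R^{d-2}$,
$$g(w-e_l)+g(w'+e_l)=g(w)+g(w')+\big(2(w_l-w'_l)-2\big)e.$$
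The last coefficient is at least 4. Hence $g(w)+g(w')+2e$ is a convex combination of $g(w)+g(w')$ and $g(w-e_l)+g(w'+e_l)$. Distinct pairs use distinct attributes, and a leftover point $w$ uses $g(w)$ and $e$. Thus $2x_I$ has a representation with coefficients in $[0,1]$ whose sum is at most $|I|+1$. This proves (6).

Next, $\langle u_w,g(w')\rangle=-|w-w'|^2\le0$ and $\langle u_w,e\rangle=1$. On each remaining attribute, $u_w$ has value at most $2d(3k)^d/n\le1/q$. Lemma 1 applies with $m=2$ and shows that the gap is at least $q/4$. Choose the largest $k$ allowed by $n$ and by $q\le p-1$.

In either construction, if no admissible parameter exists, then $\min\{p,\varphi_d(n)\}\le K_d$. The lower bound then holds because the gap is at least 1. $\square$

The above proof pays separately for each group of parts. To eliminate $n$ in the symmetric case, we reuse the directions chosen for earlier groups. We do so through increments of inverse Gram matrices, as in recursive least squares. The next lemma bounds their total cost. The second half of its proof is modelled on the analysis of Hankel operators of trace class; see [13].

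**Lemma 6.** *Let $0=b_1<\dots<b_s<1$, and let $y:[0,1]\to R^d$ be a step function. Suppose that the matrices $G_r=\int_{b_r}^1yy^T$ are nonsingular. Put $W_1=G_1^{-1}$ and $W_r=G_r^{-1}-G_{r-1}^{-1}$ for $r>1$, and define*
$$|v|_r=(v^TW_rv)^{1/2},\qquad\ell_r=\int_{b_r}^1|y(\xi)|_r\,d\xi.$$
*Then*
$$\sum_{r=1}^s\ell_r^2\ \le\ \Delta\equiv\min\{2d\log(s+1),\ 25d^2\}.$$

*Proof.* The $G_r$ decrease in the semidefinite order, so each $W_r$ is positive semidefinite. Also $\sum_{r\le t}W_r=G_t^{-1}$. For $b\in[0,1]$, let $t$ be the last index with $b_t\le b$. Then

$$\sum_{r:\,b_r\le b}\int_b^1|y|_r^2\le\operatorname{tr}(G_t^{-1}G_t)=d. \tag{9}$$

Integrating (9) over $b$ gives $\sum_r\int_{b_r}^1(\xi-b_r)|y(\xi)|_r^2\,d\xi\le d$. Taking $b=b_r$ gives $\int_{b_r}^1|y|_r^2\le d$. Since $\int_{b_r}^1(\xi-b_r+1/s)^{-1}d\xi\le\log(s+1)$, the Cauchy–Schwarz inequality yields
$$\sum_r\ell_r^2\le\log(s+1)\sum_r\int_{b_r}^1\Big(\xi-b_r+\frac1s\Big)|y(\xi)|_r^2\,d\xi\le2d\log(s+1).$$

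For the second bound, it suffices to show that $\sum_rc_r\ell_r\le5d$ whenever the $c_r$ are positive and $\sum_rc_r^2=1$. Lengthen $[0,1]$ to $[0,2]$ by inserting an interval $A_r$ of length $c_r^2$ immediately before each $b_r$. The original points keep their values of $y$. Define
$$F(\zeta,\xi)=c_r^{-1}W_r^{1/2}y(\xi)$$
when $\zeta\in A_r$ and $\xi$ is an original point to the right of $A_r$, and let $F=0$ elsewhere on $R^2$. Then $\iint|F|=\sum_rc_r\ell_r$.

For $b\in(0,2)$, let $T_b$ be the operator with kernel $F$ from $L^2(b,\infty)$ to $L^2((-\infty,b);R^d)$. The function $T_bf$ depends only on the vector $v=\int fy$, the integral being over the original points to the right of $b$. So $T_b$ has rank at most $d$. Let $A_t$ be the last inserted interval that meets $(-\infty,b)$. The original points to the right of $b$ come from $[b_t,1]$, and hence
$$\|T_bf\|^2\le\sum_{r\le t}v^TW_rv=v^TG_t^{-1}v\le\|f\|^2.$$
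The last step is Bessel's inequality for the span of the coordinates of $y$ in $L^2[b_t,1]$.

By the singular value decomposition, on $\{\zeta<b<\xi\}$ the kernel $F$ is a sum of at most $d$ products $\phi(\zeta)\psi(\xi)$ with $\|\phi\|_2,\|\psi\|_2\le1$. Consider the squares
$$Q(b,h)=[b-2h,b-h]\times[b+h,b+2h].$$
As $h$ runs through the numbers $2^kh_0$ with $k\in Z$, their first sides do not overlap, and neither do their second sides. Applying Cauchy–Schwarz to each product gives
$$\sum_h\frac1h\iint_{Q(b,h)}|F|\ \le\ \sum_h\|F\|_{L^2(Q(b,h))}\ \le\ d.$$
Integrate with respect to $dh_0/h_0$ on $[1,2]$ and $db$ on $[0,2]$:

$$\int_0^2\int_0^\infty\frac1{h^2}\Big(\iint_{Q(b,h)}|F|\Big)dh\,db\le2d\log2. \tag{10}$$

A point $(\zeta,\xi)\in[0,2]^2$ with $\xi-\zeta=D>0$ lies in $Q(b,h)$ for a set of $b$ of length $(\min\{D-2h,4h-D\})_+$. Its weight in (10) is therefore
$$\int_{D/4}^{D/2}\frac{\min\{D-2h,\,4h-D\}}{h^2}\,dh=4\log\tfrac43-2\log\tfrac32>\tfrac13.$$
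Thus $\iint|F|\le6d\log2<5d$. $\square$

**Lemma 7.** *Let $Y_1,\dots,Y_s$ be finite spanning subsets of $R^d$, let $\Delta$ be as in Lemma 6, and let*
$$L_t=\{u:|\langle u,y\rangle|\le1\text{ for all }y\in Y_t\cup\dots\cup Y_s\}.$$
*There are random vectors $g_1,\dots,g_s$ in $R^d$ such that, for every $t$,*

$$\langle u,z\rangle\le\sum_{r\le t}E|\langle g_r,z\rangle|\qquad\text{for }u\in L_t,\ z\in R^d, \tag{11}$$

$$\sum_{r\le t}E\big(|\langle g_r,y\rangle|+\langle g_r,y\rangle^2\big)\le3\Delta\qquad\text{for }y\in Y_t. \tag{12}$$

*Proof.* Let $\mu$ be a strictly positive probability vector on the pairs $(t,y)$ with $y\in Y_t$. We first construct finitely supported $g_r$ that satisfy (11) and make the $\mu$-average of the left side of (12) at most $2\Delta$.

Arrange the pairs along $[0,1]$ in increasing order of $t$, giving each an interval of length $\mu(t,y)$. This defines a step function $y(\xi)$. Let $b_t$ be the point where the pairs with index $t$ begin, and use the notation of Lemma 6. If $\ell_r=0$, put $g_r=0$. Otherwise choose $\xi\in[b_r,1]$ with density $|y(\xi)|_r/\ell_r$, and put
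$$g_r=\ell_r\,W_ry(\xi)/|y(\xi)|_r.$$
In both cases $E|\langle g_r,z\rangle|=\int_{b_r}^1|z^TW_ry|$. For $u\in L_t$,
$$\langle u,z\rangle=z^TG_t^{-1}G_tu=\sum_{r\le t}\int_{b_t}^1\langle u,y\rangle\,z^TW_ry,$$
and $|\langle u,y\rangle|\le1$ on $[b_t,1]$. This proves (11).

Next, $|\langle g_r,v\rangle|\le\ell_r|v|_r$ for all $v$, so $\int_{b_r}^1|\langle g_r,y\rangle|\le\ell_r^2$. As $W_r$ lies between $0$ and $G_r^{-1}$ in the semidefinite order, $W_r-W_rG_rW_r$ is positive semidefinite. Hence $\int_{b_r}^1\langle g_r,y\rangle^2=g_r^TG_rg_r\le\ell_r^2$. The $\mu$-average in question is therefore at most $2\sum_r\ell_r^2\le2\Delta$.

Finally, the lists of finitely supported distributions satisfying (11) are closed under mixing, and the left sides of (12) are linear under mixing. If no list satisfied (12), separation would give a probability vector $\mu_0$ for which every list has average at least $3\Delta$. Mix $\mu_0$, with weight $3/4$, with the uniform probability vector. The result is strictly positive and gives every list an average of at least $9\Delta/4$. This contradicts the above construction. $\square$

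*Proof of Theorem 2. Upper bound.* We may assume that the attributes span $R^d$. Fix $x\in C$ and a dual system, and put $\beta_i'=\max\{\beta_i,\beta_{\bar\imath}\}$. Symmetry gives
$$|\langle u_j,\theta^i\rangle|\le\alpha_j+\beta'_i,\qquad\beta_i'\le1,\qquad\sum_i\beta'_i\le2.$$

Let $s=\lceil\log_2n\rceil$ and $a_t=2^t/n$ for $t=1,\dots,s$. Let $t(j)$ be the least $t$ with $\alpha_j\le a_t$, and let $t'(i)$ be the least $t$ with $\beta_i'\le a_t$. Then

$$\sum_jn_ja_{t(j)}\le4,\qquad\sum_ia_{t'(i)}\le6. \tag{13}$$

Put $Y_t=\{\theta^i/(a_t+a_{t'(i)}):i\in N\}$. In the notation of Lemma 7, $u_j\in L_{t(j)}$.

Consider any integrable random vectors $g_r$ that satisfy (11), and define
$$A=\max_rE\max_{y\in Y_r}|\langle g_r,y\rangle|,\qquad B=\max_t\max_{y\in Y_t}\sum_{r\le t}E|\langle g_r,y\rangle|.$$
Use the random threshold $\tau_r=2a_r\max_{y\in Y_r}|\langle g_r,y\rangle|$. If $t'(i)<r$, then $|\langle g_r,\theta^i\rangle|\le\tau_r$. So (4) gives
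$$\sum_{j:\,t(j)\ge r}n_j|\langle g_r,z_j\rangle|\le\tau_r\sum_{j:\,t(j)\ge r}n_j+\sum_{i:\,t'(i)\ge r}|\langle g_r,\theta^i\rangle|.$$
Take expectations and sum over $r$. By (11), (13) and $\sum_{r\le t}a_r\le2a_t$,

$$\sum_j\langle u_j,x_j\rangle\le4A\sum_jn_ja_{t(j)}+2B\sum_ia_{t'(i)}\le16A+12B. \tag{14}$$

We apply (14) twice. For the vectors of Lemma 7, (12) gives $B\le3\Delta$. Together with Proposition 2(c), it also gives $A\le\sqrt{3d\Delta}$. As $\Delta\ge d$, the gap is at most $K\Delta$.

Alternatively, replace each $g_r$ by a centered Gaussian vector $\tilde g_r$ with covariance $\frac\pi2Eg_rg_r^T$. Then
$$E|\langle\tilde g_r,z\rangle|=\big(E\langle g_r,z\rangle^2\big)^{1/2}\ge E|\langle g_r,z\rangle|,$$
so (11) still holds. For these vectors, (12) and Cauchy–Schwarz give $B\le\sqrt{3s\Delta}$, while (12) and Proposition 2(e) give $A\le K\sqrt{\Delta\log n}$. So the gap is also at most $K\sqrt{\Delta\log n}$.

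Since $\Delta\le K\min\{d^2,d\log\log n\}$, the three upper bounds follow.

*Lower bound.* Let $1\le s\le d$, $a=\lfloor d/s\rfloor$, $q=sa$ and $\rho=2s^2$. We work in $R^q\subseteq R^d$, with the coordinates divided into blocks $B_1,\dots,B_s$ of size $a$.

Take $h_1,\dots,h_M$ from Proposition 2(d). A random member $h$ has $E\langle u,h\rangle^2=|u|^2$ and $E\langle u,h\rangle^4\le3|u|^4$. Hölder's inequality gives $E|\langle u,h\rangle|\ge|u|/\sqrt3$. By separation, every $y\in R^q$ has a representation

$$y=\frac1M\sum_kc_kh_k\quad\text{with}\quad|c_k|\le\sqrt3\,|y|. \tag{15}$$

Let $h_k^{(t)}$ agree with $h_k$ on $B_t$ and vanish elsewhere, and let $\nu_t=q\rho^{s-t}$. The attributes are:

- one copy of each of $\pm h_k/M$, for every $k$;
- $\nu_t$ copies of each of $\pm h_k^{(t)}/(M\nu_t)$, for every $k$ and $t$;
- enough zeros to bring the total to $n$.

For $j\in B_t$ let $n_j=M\rho^{s-t}$, and let one more part hold the remaining elements. If $n\ge48d^3\rho^{s-1}$, then there are at most $6Mq\rho^{s-1}\le n$ nonzero attributes, and $n_1+\dots+n_q\le n/2$. Let $u_j$ be the $j$-th unit vector, and put $x_j=u_j/(5\sqrt a)$.

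To verify (6), call a block *heavy* if it contains more than $a/s$ members of $I$. Let $B_{t_0}$ be the first heavy block, if there is one. The restriction of $x_I$ to this block and the non-heavy blocks has norm at most $\sqrt2/5$. By (15), it is represented by attributes of the first kind, with coefficients in $[0,\frac12]$ whose sum is at most $M/2\le n_I/2$.

For each later heavy block $B_t$, restrict (15) to that block. This represents the restriction of $x_I$ to $B_t$ by attributes of the second kind, with coefficients in $[0,\frac12]$ whose sum is at most $M\nu_t/2$. These sums total at most
$$Mq\rho^{s-t_0-1}=\tfrac12\,(a/s)\,M\rho^{s-t_0}\le n_I/2.$$
This proves (6).

For any partition, attributes of the first kind contribute at most 2 to $\sum_{j\le q}\langle u_j,\theta_{\pi_j}\rangle$. Those of the second kind contribute at most $n_j/(M\nu_t)=1/q$ for each $j\in B_t$. Lemma 1, with $m=3$, shows that $x\in\lambda P$ with $\lambda>0$ requires

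$$\lambda\ge\frac{s\sqrt a}{15}\ge\frac{\sqrt{ds}}{22}. \tag{16}$$

When $n\ge d^4$ we have $n/d^3\ge n^{1/4}$. Choose the largest $s\le d$ with $48(2s^2)^{s-1}\le n^{1/4}$. Then $s\ge K^{-1}\min\{d,\log n/\log\log n\}$, as required. If there is no such $s$, then $n$ and $d$ are bounded and the claim is trivial. $\square$

*Proof of Corollary 1.* The first assertion is Theorem 1 for the shape $(1,\dots,1)$. For the second, take any shape and any $x\in C$, and let $X$ have $n_j$ rows equal to $z_j$. By Proposition 1(c), $Xu$ is majorized by $Yu$ for every $u$. If $X=\lambda DY$, then summing the rows that belong to each part shows that $x\in\lambda P$. So the lower bound of Theorem 1, with $p=n$, applies. $\square$

*Proof of Theorem 3.* (a) By (5), $EX=0$ and $X$ lies almost surely in the span of the support of $Y$. We may therefore assume that this span is $R^d$. Let $\lambda=Kd^2$ be the bound of Theorem 2. By monotone convergence, it suffices to prove $Ef(X/\lambda)\le Ef(Y)$ for functions of the form $f(y)=\max_j(\langle u_j,y\rangle-\alpha_j)$ with finitely many terms.

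Let $A_j$ be the event that $j$ is the first maximizer at $X/\lambda$, and discard the indices for which $A_j$ is null. Put $w_j=\Pr(A_j)$, $w_I=\sum_{j\in I}w_j$ and $x_j=E[X1_{A_j}]$. Then $\sum_jx_j=0$. For each nonempty proper set $I$ of the remaining indices, (5) gives
$$\langle u,x_I\rangle\le H_I(u)\equiv\min_\tau\big\{w_I\tau+E(\langle u,Y\rangle-\tau)_+\big\}.$$
Here $H_I(u)$ is the integral of the quantile function of $\langle u,Y\rangle$ over $[1-w_I,1]$. It is continuous and positive on the unit sphere.

For even $n\to\infty$, choose symmetric attribute lists whose empirical distributions converge to the distribution of $Y$ in the 1-Wasserstein metric. Independent samples of $Y$ together with their negatives almost surely have this property. Choose shapes with $n_j/n\to w_j$. Then
$$\frac1n\max_{|S|=n_I}\langle u,\theta_S\rangle\to H_I(u)$$
uniformly on the unit sphere. Hence, for fixed $0<\varepsilon<1$ and large $n$, we have $(1-\varepsilon)nx\in C\subseteq\lambda P$. Since $\langle u_j,\theta^i\rangle\le\alpha_j+f(\theta^i)$,
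$$\frac{1-\varepsilon}{\lambda}\sum_j\langle u_j,x_j\rangle\le\sum_j\frac{n_j}n\alpha_j+\frac1n\sum_if(\theta^i).$$
Letting $n\to\infty$ and then $\varepsilon\to0$ gives
$$Ef(X/\lambda)=\frac1\lambda\sum_j\langle u_j,x_j\rangle-\sum_jw_j\alpha_j\le Ef(Y).$$

(b) and (c) Given attributes and $x\in C$, let $Y$ be uniform on the attribute list, and let $X=z_j$ with probability $n_j/n$. Both have mean zero, and (3) gives (5).

We claim that $X\preceq\lambda Y$ implies $x\in\lambda P$. Given $u_1,\dots,u_p$, take $\alpha_j,\beta_i$ and $m$ as in (8), and put $f(y)=\max_j(\langle u_j,y\rangle-\alpha_j)$. Then
$$\frac1\lambda\sum_j\langle u_j,x_j\rangle-\sum_jn_j\alpha_j\le nEf(X/\lambda)\le nEf(Y)\le\sum_i\beta_i.$$
Thus $\sum_j\langle u_j,x_j\rangle\le\lambda m$, which proves the claim. Part (b) now follows from (16) with $s=d$ and $a=1$. Part (c) follows from Example 1 with $q>8\lambda$. $\square$
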